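# The Number of Fiber Oracle Calls in Integer Optimization in Variable Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjiashvili, Oertel and Weismantel reduce the problem $\min\{f(Wx): Ax\le b,\ x\in\mathbb Z^n\}$, where $W$ has a fixed number $d$ of rows, to polynomially many calls to a fiber oracle. We study how this number must grow with $\omega=\|W\|_{\max}$. We consider randomized algorithms whose running time is polynomial in $\omega$, the input length $L$ and a bound $\Delta$ on the subdeterminants of $A$. Unless NP = RP, $\omega^{d-\varepsilon}\,\mathrm{poly}(L,\Delta)$ calls do not suffice, even if $A$ is totally unimodular and $f$ is the distance to a point. This exponent is tight: $\omega^{d+\varepsilon}\,\mathrm{poly}(L,\Delta)$ calls suffice if $f$ is an explicit convex piecewise linear function, or a quasi-convex function given by evaluation and integer minimization oracles. For concave quadratic $f$ the exponent is at least $\lfloor d^2/4\rfloor$, again unless NP = RP.

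## 1. The Problem

We consider
$$\min\{f(Wx)\ :\ x\in P\cap\mathbb Z^n\},\qquad P=\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$
and assume that the minimum is attained. The data are:

- $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and a bound $\Delta\ge1$ on the absolute values of all subdeterminants of $A$.
- $W\in\mathbb Z^{d\times n}$, where $d$ is fixed and $\omega=\|W\|_{\max}\ge1$.
- A function $f$, given explicitly or by an *integer minimization oracle*, which minimizes $f$ over the points of an affine lattice in a polyhedron of $\mathbb R^d$.
- A *fiber oracle*. On input $y$, it returns an arbitrary $x\in P\cap\mathbb Z^n$ with $Wx=y$, or reports that $y$ lies outside $\mathcal R:=W(P\cap\mathbb Z^n)$.

Let $L$ be the binary length of the explicit data. An algorithm is *efficient* if it runs in time polynomial in $L,\omega,\Delta$ and, for every valid oracle, solves (1) with probability at least $2/3$.

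Adjiashvili, Oertel and Weismantel [1] derive an efficient algorithm from their polyhedral Frobenius theorem. Using only the minimization oracle, it builds a polynomially long list of points that contains an optimal image. It then tests these points with the fiber oracle. The list has an entry for every affine lattice of determinant at most a bound $\delta$. Since $W=\omega I$ already forces $\delta\ge\omega^d$, there are $\Omega(\omega^{d(d+1)})$ entries.

For convex $f$ the minimization oracle can be implemented in polynomial time [9], so the difficulty lies in the fiber calls. The authors of [1] ask whether their bounds can be improved, and whether bounded subdeterminants allow the fiber oracle to be implemented. We study a quantitative form of these questions.

**Question.** How many fiber calls does an efficient algorithm need, when it may inspect $A$, $b$ and $W$ freely?

## 2. Main Results

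Fix $d\ge1$ and $0<\varepsilon<1$. Exponents written $O(1)$ may depend on both.

**Theorem 1.** *Unless NP = RP, no efficient algorithm uses only $\omega^{d-\varepsilon}(L\Delta)^{O(1)}$ fiber calls. This holds even if $A$ is totally unimodular, $P\subseteq[0,1]^n$, and $f(y)$ is $\|y-t\|_\infty$ or $\|y-t\|_2^2$ for a given point $t$. If in addition $\omega=1$, then $O(n^{d-\varepsilon})$ calls do not suffice.*

**Theorem 2.** *Suppose that $f$ is*

*(a) the maximum of explicitly given rational affine functions, or*

*(b) quasi-convex and given by evaluation and integer minimization oracles.*

*Then an efficient randomized algorithm solves (1) with $\omega^{d+\varepsilon}(L\Delta)^{O(1)}$ fiber calls.*

So, if NP ≠ RP, the exponent of $\omega$ for these objectives is exactly $d$. The algorithm of [1] needs no convexity. For $d\ge5$, our improvement cannot do without it.

**Theorem 3.** *Let $d\ge2$. Unless NP = RP, no efficient algorithm solves (1) for explicit concave quadratic $f$ with $\omega^{\lfloor d^2/4\rfloor-\varepsilon}(L\Delta)^{O(1)}$ fiber calls.*

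Theorem 2 follows from a statement that involves no oracle.

**Theorem 4.** *Given $A,b,W,\Delta$ and a rational polytope $K\subseteq\mathbb R^d$ that meets $\mathcal R$, a randomized algorithm outputs a point of $K\cap\mathcal R$ with probability at least $\omega^{-d-\varepsilon}(2mn\Delta)^{-O(1)}$. Its running time is polynomial in the input length, $\omega$ and $\Delta$.*

The closest earlier results are the following.

- A single fiber query is strongly NP-hard for totally unimodular $A$ and $d=1$ (Milanič, Monnot [15]; see also Johnson, Niemi [12] and Aprile et al. [2]). This rules out a polynomial-time implementation unless P = NP, but gives no growing lower bound on the number of calls.
- If $P$ is a cube and $f$ is separable convex or sharp, proximity locates an optimum. For general convex $f$ it does not (Hunkenschröder, Pokutta, Weismantel [11]).
- If $P$ is a box, (1) can be solved with $n^d(d\omega)^{O(d^2)}$ guesses (Dadush, Léonard, Rohwedder, Verschae [5]). Dhar, Randolph and Węgrzycki [6] treat the orthant with polyhedral constraints on the image. These results concern running time for special $P$. Ours concern the number of calls for arbitrary $P$.
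- Query lower bounds are known when the feasible set is hidden behind an oracle (Lee, Onn, Weismantel [13]). Our hard instances are fully explicit.

## 3. Approach

For the lower bounds, we construct instances in which $\mathcal R$ consists of a known set together with hidden optimal points. Their position encodes part of the solution of a hard problem. A short sequence of fiber calls then gives a short list of candidates for that part, and list decoding recovers the whole solution.

For the upper bound, we attach to a solution $x^*$ a nearby point $v$ on a suitable face of $P$. The vector $e=W(x^*-v)$ has little more than $\omega^d$ possible values. We show that, once $e$ is known, everything else needed to name a point of $K\cap\mathcal R$ is cheap to guess.

Guessing the image of a short vector also appears in [5]. We borrow the fixing of rows with large dual multipliers from Tardos [17], and branching on flat directions from Lenstra [14]. The main difficulty is to make one guess $e$ serve all rounds of these operations.

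## 4. The Main Tool: Hidden Labels

**Definition (labeled circuit).** A *labeled circuit* is a Boolean circuit of fan-in at most two with $s\ge2$ gates, inputs included. It has exactly one satisfying assignment, and $\ell$ of its gates are marked. Its *label* is the string of values of the marked gates under that assignment.

The following lemma uses Sivakumar's argument for membership comparable sets [16].

**Lemma 5.** *Fix $0<\gamma<1$ and a positive integer $p$. Suppose that, whenever $p\mid\ell$, a randomized algorithm running in time $\mathrm{poly}(s,2^\ell)$ lists $2^{(1-\gamma)\ell}s^{O(1)}$ strings that include the label with probability at least $2/3$. Then NP = RP.*

*Proof.* By Valiant and Vazirani [18], it suffices to find the satisfying assignment $a\in\{0,1\}^j$ of a circuit of size $s_0$ that has exactly one. Let $\ell=C\lceil\log_2 s_0\rceil$, where $C$ is a large constant multiple of $p$, and let $\mathbb F$ be the field with $2^\ell$ elements.

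For $\xi\in\mathbb F$, the $\ell$ bits of $a(\xi)=\sum_i a_i\xi^{i-1}$ are parities of bits of $a$. Adding gates for them gives a labeled circuit of size $O(s_0\ell)$ with label $a(\xi)$. Run the algorithm $2\ell$ times for each $\xi$ and merge the resulting lists. With probability at least $1/2$, the list for every $\xi$ contains $a(\xi)$. For large $C$, each list has at most $2^\ell/(4j)$ entries.

We thus have $N\le4^\ell/(4j)$ points in $\mathbb F^2$, of which $2^\ell>\sqrt{jN}$ lie on the graph of $a(\cdot)$. The algorithm of Guruswami and Sudan [10] lists, in polynomial time, all polynomials of degree at most $j$ through more than $\sqrt{jN}$ of $N$ given points. We test each of them. ∎

We encode circuits by the standard reduction from cliques to precedence constraints, as in [12].

**Lemma 6.** *From a labeled circuit one can compute in polynomial time a system consisting of $0\le x\le1$ and inequalities $x_i\le x_j$, a positive integer vector $w$ with $\|w\|_1\le s^{O(1)}$, and an integer $w^*$, such that exactly one integer solution has $w\cdot x=w^*$. For the $j$th marked gate there are variables $x_{j,0},x_{j,1}$. In that solution, $x_{j,c}=1$ if and only if the $j$th bit of the label is $c$.*

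*Proof.* For each gate, form a class of two vertices, one for each value. For each non-input gate, form another class, with a vertex for each consistent assignment to the gate and its inputs. Add a one-vertex class that assigns 1 to the output. Join vertices of different classes if their assignments agree wherever both are defined. If there are $p$ classes, this graph has exactly one $p$-clique.

Let $E$ be its edge set. Take a variable for each vertex and each edge, with $x_e\le x_u$ whenever $u\in e$. Give vertices weight $|E|+1$ and edges weight 1, and put $w^*=(|E|+1)p+\binom p2$. A solution of weight $w^*$ selects $p$ vertices and $\binom p2$ edges among them. ∎

## 5. The Hard Instances

### 5.1 Convex objectives

*Proof of Theorem 1.* Take a labeled circuit with $d\mid\ell$. Put $N=2^{\ell/d}$, $B=3dN$ and $Z=\{0,\dots,N-1\}^d$. Let $\lambda(x)\in Z$ be the linear map that reads the variables $x_{j,1}$ as $d$ binary numbers.

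We form blocks of 0/1 variables, each with an affine image. The first block is the system of Lemma 6, with image $B(w\cdot x)e_1+\lambda(x)$. For each $j\in\{0,\dots,\|w\|_1\}\setminus\{w^*\}$ we add a block of $\ell$ unconstrained bits, with image set $Bje_1+Z$.

Between blocks $i$ and $i+1$, insert a variable $z_i\in[0,1]$. Require it to be at most every variable of block $i$ and at least every variable of block $i+1$. In an integer solution one block is active, the earlier blocks are all ones, and the later blocks are all zeros. Choose the column of $W$ for $z_i$ to cancel the image of the all-ones vector of block $i$ and to add the constant term of block $i+1$.

Then $\mathcal R$ is the union of the images of the blocks:
$$\mathcal R=\mathcal R_0\cup\{t+\lambda^*\},\qquad \mathcal R_0=\bigcup_{j\ne w^*}(Bje_1+Z),\qquad t=Bw^*e_1,$$
where $\lambda^*$ encodes the label. All constraints are bounds or differences, so $A$ is totally unimodular. Moreover, $L\le s^{O(1)}$ and $\omega\le Ns^{O(1)}$.

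Every point of $\mathcal R_0$ differs from $t$ by at least $2dN$ in the first coordinate, whereas $\|\lambda^*\|_2<dN$. Hence $y^*=t+\lambda^*$ is the unique optimal image for both objectives.

Run the supposed algorithm. Answer queries in $\mathcal R_0$ with a preimage from an unconstrained block, and reject all others. This agrees with a valid oracle except at $y^*$. So, with probability at least $2/3$, the point $y^*$ is either queried or is the image of the output. We obtain a list of $N^{d-\varepsilon}s^{O(1)}$ candidates for the label, and Lemma 5 applies.

For the last assertion, replace each variable by $\omega$ copies constrained to be equal, and split its column into columns with entries in $\{0,\pm1\}$. The matrix remains totally unimodular, $\mathcal R$ is unchanged, and $n\le Ns^{O(1)}$. The same argument applies. ∎

### 5.2 Concave objectives

We now hide the optimum below one of many points of a paraboloid. The paraboloid is described by repeated folding, as in Yarotsky's representation of the square [19]. A doubling in the spirit of Zadeh's networks [20] turns the folds into difference constraints.

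Let $N=2^\nu$. Put $N_j=2^{\nu-j}$ for $1\le j\le\nu$, $N_{\nu+1}=0$, and $c_j=2^{\nu+1-j}$. For an integer $y\in[-N,N]$, define $r_0=y$ and $r_j=|r_{j-1}|-N_j$. For $1\le j\le\nu$ we have $|r_j|\le N_j$ and $r_{j-1}^2=r_j^2+c_jr_j+N_j^2$. Also $r_\nu^2=r_{\nu+1}$. Hence
$$y^2=\sum_{j=1}^{\nu+1}(c_jr_j+N_j^2).\tag{2}$$
Every sequence of $\nu$ strict signs occurs as the signs of $r_0,\dots,r_{\nu-1}$: start from $r_{\nu-1}=\pm1$ and put $r_{j-1}=\pm(r_j+N_j)$.

Given bits $x_{j,0},x_{j,1}$ for $0\le j<\nu$, consider integer variables satisfying $-N\le\alpha_0\le N$, $\alpha_0+\beta_0=0$, and
$$\alpha_j+N_j\ge\max(\alpha_{j-1},\beta_{j-1}),\qquad \beta_j-N_j\le\min(\alpha_{j-1},\beta_{j-1})\qquad(1\le j\le\nu+1),$$
$$\gamma_j\ge\max(\alpha_j,x_{j,1}),\qquad\gamma_j'\ge\max(\beta_j,x_{j,0})\qquad(0\le j<\nu).$$
Put $y=\alpha_0$, $M=3\nu+1$ and
$$h=M\sum_{j=1}^{\nu+1}\big(c_j(\alpha_j-\beta_j)+2N_j^2\big)+\sum_{j=0}^{\nu-1}\big(\gamma_j+\gamma_j'-\alpha_{j+1}-N_{j+1}\big).$$

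**Lemma 7.** *We have $h\ge2My^2$. For given $y$, equality is attainable if and only if $r_j>0$ whenever $x_{j,1}=1$ and $r_j<0$ whenever $x_{j,0}=1$.*

*Proof.* Let $E_j$ be the total slack in the two displayed constraints on $\alpha_j$ and $\beta_j$, and let $E=\sum_jE_j$. Then
$$\alpha_j-\beta_j=|\alpha_{j-1}-\beta_{j-1}|-2N_j+E_j.$$
By induction, $|\alpha_j-\beta_j-2r_j|\le\sum_{i\le j}E_i$. Substituting this bound for $j-1$ gives
$$\alpha_j-\beta_j\ge2r_j+E_j-\sum_{i<j}E_i.$$
Since $c_j-\sum_{i>j}c_i=1$, equation (2) shows that the first sum in $h$ is at least $2y^2+E$.

Induction also gives $|\alpha_j-r_j|\le E$ and $|\beta_j+r_j|\le E$. So each term of the second sum is at least $-3E$, and $h\ge2My^2+E$.

If $E=0$, the least possible value of the $j$th term of the second sum is
$$\max(r_j,x_{j,1})+\max(-r_j,x_{j,0})-|r_j|.$$
This is nonnegative, and it vanishes exactly under the stated condition. ∎

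*Proof of Theorem 3.* Put $p=\lfloor d/2\rfloor$ and take a labeled circuit with $\ell=p\nu$. To the system of Lemma 6, add $0\le\xi\le1$ and $w\cdot x=w^*\xi$. Exactly two integer solutions remain: zero, and the distinguished solution with $\xi=1$.

Attach one copy of the folding system to each group of $\nu$ marked gates. Denote their values by $y_i,h_i$. Put $h=\sum_ih_i-\xi+\zeta$, with a new variable $\zeta\ge0$.

By Lemma 7, the solutions with $\xi=0$ give exactly the integer pairs $(y,h)$ with $y\in[-N,N]^p$ and $h\ge2M\|y\|_2^2$. Preimages of these pairs are easy to compute. The solutions with $\xi=1$ give at least one additional pair. Every additional pair has $h=2M\|y\|_2^2-1$, and the folding signs of $y$ spell the label.

Supply the constant term of $h$ by a fixed variable. Then $h$ is a linear form with coefficients of absolute value at most $Ns^{O(1)}$. Let $B\ge2$ be the least integer such that $B^{d-p}$ exceeds these absolute values. Expand the coefficients in base $B$ to write $h=\sum_{j=0}^{d-p-1}B^jz_j$, and let $W$ map a solution to $(y,z)$. Add free variables whose columns, in the $z$-coordinates, are $Be_j-e_{j+1}$. These columns generate the integer kernel of $z\mapsto\sum_jB^jz_j$. Hence $(y,z)\in\mathcal R$ if and only if $(y,\sum_jB^jz_j)$ is one of the pairs above.

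The concave quadratic
$$f(y,z)=\sum_jB^jz_j-2M\|y\|_2^2$$
is minimized exactly at the additional points. We have $\omega^{d-p}\le Ns^{O(1)}$ and $L\le s^{O(1)}$. Apart from $p+1$ equations, all constraints are bounds or differences. By multilinearity of the determinant, we may take $\Delta=2^p(\|w\|_1+w^*)\le s^{O(1)}$.

Simulate the oracle using only solutions with $\xi=0$. As before, with probability at least $2/3$, a query or the output reveals the label. Since $p(d-p)=\lfloor d^2/4\rfloor$, the list has at most $N^{p-\varepsilon/(d-p)}s^{O(1)}$ entries. Lemma 5 applies. ∎

## 6. The Geometry near a Solution

We prepare the proof of Theorem 4. After adding variable bounds of polynomial encoding length, we may assume that $P$ is bounded. This does not change $\Delta$. Describe $K$ by integer inequalities and raise each right-hand side by $1/2$. Its integer points are unchanged and are now interior.

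Fix $x^*\in P\cap\mathbb Z^n$ with $Wx^*\in K$. Write $a_i$ for the rows of $A$, $s(x)=b-Ax$, $s^*=s(x^*)$ and $\Lambda(V)=V\cap\mathbb Z^n$. Unmarked norms are Euclidean. Define constants
$$\alpha=\lceil(2d+24)/\varepsilon\rceil,\qquad k=d(2\alpha+7),\qquad r=k^3+2k+1,$$
and scales
$$\kappa=\eta^{(4r)^{r+1}},\qquad\theta=\kappa^{3r},\qquad\sigma=\theta^{k^2},\qquad\tau=\sigma\theta,\qquad\rho_0=\sigma\theta^2.$$
Here $\eta$ is the least power of two with $\eta\ge(10kmn\Delta)^3$ and $\sigma^\alpha\ge\omega$. Thus $\|Ah\|_1\le\eta\|h\|$ for all $h$, and
$$\sigma\le\omega^{1/\alpha}(2mn\Delta)^{O(1)}.\tag{3}$$

We use two standard consequences of Cramer's rule, valid whenever $V$ is the kernel of a set of rows of $A$.

- Each $h\in V$ has a *conformal decomposition* $h=\sum_l\lambda_lg_l$ with at most $n$ terms, where $\lambda_l>0$, $0\ne g_l\in\Lambda(V)$ and $\|g_l\|_\infty\le\Delta$. Every nonzero entry of $(g_l,Ag_l)$ has the sign of the corresponding entry of $(h,Ah)$ (Cook, Gerards, Schrijver, Tardos [4]).
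- A basis of $\Lambda(V)$ with vectors of length at most $\eta$ can be computed in polynomial time. Indeed, $V$ is spanned by independent integer vectors with entries bounded by $\Delta$. Converting these into a lattice basis increases the maximum length by a factor of at most $n$.

### 6.1 States

**Definition (state).** A *state* consists of a nonempty face $F$ of $P$, an integer matrix $T$ whose first $d$ rows are $W$, a set $E$ of integer row vectors, and an interval $[\rho^-,\rho^+]$. Let $V$ be the direction space of $F$ and let $H=V\cap\ker E$. We require $V\cap\ker T\subseteq H$.

For a state and a number $\rho>0$, put
$$G_\rho=\{h\in V:Ah\le(s^*-\rho\mathbf 1)_+\},\qquad J=\{h\in H:W(x^*+h)\in K\}.$$
Every integer $h\in G_\rho\cap J$ gives a point $W(x^*+h)\in K\cap\mathcal R$. The set $J$ contains a neighborhood of 0 in $H$. For $h\in V$, membership in $J$ depends only on $Th$.

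**Lemma 8 (trimming).** *Let $v,z\in F$ with $\|s(v)-s^*\|_\infty\le\rho$, and let $z-v=\sum_l\lambda_lg_l$ be conformal. Then $\sum_l\lambda_l'g_l\in G_\rho$ whenever $0\le\lambda_l'\le(\lambda_l-2\rho)_+$.*

*Proof.* Suppose $a_i\sum_l\lambda'_lg_l>0$. Then all $a_ig_l$ are nonnegative, and some term with $\lambda_l'>0$ has $a_ig_l\ge1$. Hence
$$a_i\sum_l\lambda_l'g_l\le a_i(z-v)-2\rho\le s_i(v)-2\rho\le s_i^*-\rho.\qquad∎$$

Let $N$ be the orthogonal complement of $V\cap\ker T$ in $V$. Choose a rational orthogonal basis of $N$ with lengths in $[1,2]$, and let $|u|$ be the maximum norm in these coordinates. A *cell* is a closed cube of the coordinate grid of mesh $1/\theta$. Write $\#U$ for the number of cells that meet $U$. Define
$$U(X,\tau')=\{u\in N:|u|\le1,\ u\cdot h\le\tau'\text{ for all }h\in X\},\qquad U_\rho=U(G_\rho-J,\tau).$$
The sets $U_\rho$ are convex, contain 0 and grow with $\rho$. Lemma 9 will show that $T$ never has more than $k$ rows. Consequently $|u|\le\|u\|\le2\sqrt k\,|u|$ and $1\le\#U_\rho\le\theta^{2k}$.

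### 6.2 A random process

The following process knows $x^*$ and serves only the analysis. It starts with $F=P$, $T=W$, $E=\emptyset$ and the interval $[\rho_0,\kappa\rho_0]$.

In each round, cut the interval into $4r$ *parts* of equal logarithmic length, and put $\rho=\sqrt{\rho^-\rho^+}$. During the first $r$ rounds, the endpoints of each part are powers of $\eta$ whose ratio is at least $\eta^{4r}$.

Call a row of $A$ *narrow* if its values on $F$ vary by at most $\eta\rho$, and *wide* otherwise. Let $V^-\subseteq V$ be the kernel of the narrow rows. Let $q=[T\Lambda(V):T\Lambda(V^-)]$, possibly infinite. Apply the first case that fits.

**Case 1.** At least one of the following holds.

1. Some $t\in\mathbb Z^n$ has a nonzero projection onto $V^-\cap\ker T$ of length at most $1/\sigma$.
2. We have $q>\theta$.
3. Some $u\in N$ has a projection onto $V^-$ of length less than $\|u\|/\theta$.

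If condition 1 holds, append such a $t$ to $T$. In any event, replace $F$ by the face on which the narrow rows are lexicographically maximal. Keep the last part of the interval.

**Case 2.** The set $U_\rho$ contains a vector with $|u|=1$.

Group the upper $2r$ parts into $r$ consecutive pairs. Choose the first pair whose outer endpoints $\rho_1<\rho_2$ satisfy
$$\#U_{\rho_2}\le\theta^{2k/r}\,\#U_{\rho_1}.\tag{4}$$
Such a pair exists because $1\le\#U_\rho\le\theta^{2k}$ at every scale. Keep its second part.

Call a cell *good* if it contains some $u^*\in U_{\rho_1}$ with $|u^*|\ge1/2$. Choose a good cell uniformly at random, and let $u$ be its center. Maximize $u$ over $F$. This gives an optimum $z$ and multipliers $\mu\ge0$, supported on rows tight at $z$, such that $u\cdot h=\sum_i\mu_ia_ih$ on $V$. Call row $i$ *heavy* if $\mu_i\ge2\eta/\theta$. Replace $F$ by its face on which all heavy rows are tight.

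**Case 3.** The lattice $\Gamma=T\Lambda(H)$ is nonzero, and $T(G_\rho\cap J)$ has lattice width at most $\theta^6$ with respect to $\Gamma$.

Choose a nonzero $\varphi\in\Gamma^*$ attaining this width. Since $\Gamma$ is primitive in $T\Lambda(V)$, and $\Lambda(V)$ is primitive in $\mathbb Z^n$, there is an integer row $t$ that equals $\varphi\circ T$ on $H$. Add it to $E$. Keep the first part of the interval.

**Case 4.** Stop, leaving the state unchanged.

The basis of $N$, the rows $t$, and the pair $z,\mu$ are chosen by fixed deterministic rules. These rules use only the state and, where applicable, the chosen cell or $\varphi$. They do not use $x^*$.

**Lemma 9.** *The process stops within $r$ rounds. The matrix $T$ has at most $k$ rows, and Case 3 occurs at most $k$ times.*

*Proof.* Follow any initial sequence of at most $r$ rounds, and consider the potential
$$\Phi=\big|T\{h\in\Lambda(V):\|h\|\le R\}\big|.$$
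Start with $R=\sigma$, and halve $R$ whenever we pass from $V$ to a subspace $V'$. Read Case 1 as three operations: pass to $V^-$, possibly append $t$, and pass to the direction space of the new face. At the end, pass to $\{0\}$. Throughout, $R\ge\sigma4^{-r-1}\ge2n\eta\sqrt\sigma$.

Initially $\Phi\le(2\sqrt n\,\omega\sigma+1)^d\le\sigma^{d(\alpha+2)}$, and finally $\Phi=1$. Appending $t$ multiplies $\Phi$ by at most 3, since $t$ varies by at most $2R/\sigma\le2$ on points with the same old image. Passing to a subspace never increases $\Phi$. As $3^r\le\sigma$, the product of all factors by which $\Phi$ falls is at most $\sigma^{d(\alpha+3)}$.

The potential falls by a factor of at least $j$ if there are $j$ shifts in $\Lambda(V)$, each of length at most $R/2$, that translate $\{h\in\Lambda(V'):\|h\|\le R/2\}$ to sets with disjoint $T$-images. We apply this in three situations.

*The dimension of $TV$ falls by $j$.* Take $j$ short basis vectors whose images are independent modulo $TV'$. Their integer combinations with coefficients in $[0,R/(2n\eta)]$ give a factor of at least $\sigma^{j/2}$.

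*The index $[T\Lambda(V):T\Lambda(V')]$ exceeds $\theta$.* Sums of at most $\theta$ short basis vectors and their negatives reach at least $\theta$ cosets. This gives a factor of at least $\theta$.

*A unit vector $u\in N$ has a projection onto $V'$ of length at most $\zeta=8\eta^2/\theta$.* In a conformal decomposition of $u$, we have $\sum_l\lambda_l\le\|u\|_1\le\sqrt n$. So some vector $g$ in it has $u\cdot g\ge1/\sqrt n$. Shifts by multiples of $\lceil2\sqrt n\,\zeta R\rceil g$ give disjoint ranges of $u\cdot h$, which depends only on $Th$. The factor is at least $1/(6n\Delta\zeta)\ge\sqrt\theta$.

Each appended row raises $\dim TV$ by one. By the first situation, at most $2d(\alpha+3)=k-d$ rows are appended.

Conditions 2 and 3 of Case 1 fall under the other two situations. So does Case 2: there $\|u\|\ge1/4$, while $|u\cdot h|\le2\eta^2\|h\|/\theta$ on the new direction space. Hence at most $2d(\alpha+3)k^2\le k^3$ rounds are of these kinds.

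Finally, Case 3 lowers $\dim TH$. This dimension starts at most at $d$, and it rises only when a row is appended, by at most one. So Case 3 occurs at most $k$ times. Altogether, fewer than $r$ rounds fail to stop. ∎

**Lemma 10.** *In every state reached, $F$ contains a point $\bar v$ with $\|\bar v-x^*\|\le\rho^-/\eta^2$.*

*Proof.* Initially take $\bar v=x^*$. Case 3 changes neither $F$ nor $\rho^-$.

In Case 1, take $z$ in the new face and decompose $z-\bar v$ conformally. Every term that changes a narrow row has coefficient at most $\eta\rho$. Adding just these terms to $\bar v$ reaches the new face and moves the point by at most $\eta^2\rho$. The new left endpoint is at least $\eta^{4r}\rho$, which suffices.

In Case 2, decompose $z-\bar v$ conformally, where $z$ is the chosen optimum. Let $u^*$ witness that the cell is good. Every vector $g$ with $\|g\|_\infty\le\Delta$ satisfies
$$|(u-u^*)\cdot g|\le\eta/\theta.\tag{5}$$
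For rows tight at $z$, all terms have $a_ig_l\ge0$. Hence a term that changes a heavy row has $u\cdot g_l\ge2\eta/\theta$, and so $u^*\cdot g_l\ge1/\theta$. By Lemma 8, $(\lambda_l-2\rho_1)_+g_l\in G_{\rho_1}$, and $u^*$ is at most $\tau$ on this set. Thus $\lambda_l\le2\rho_1+\theta\tau\le3\rho_1$.

Adding these terms reaches the new face and moves $\bar v$ by at most $\eta\rho_1$. The new left endpoint is at least $\eta^{4r}\rho_1$. ∎

### 6.3 One point for all rounds

In the final state, let $v$ be a vertex of $F\cap\{z:\|z-x^*\|_\infty\le\rho^-/\eta^2\}$, and put
$$e=W(x^*-v).$$
Then $q_0v\in\mathbb Z^n$ for some positive integer $q_0\le\Delta$, and $\|e\|_\infty\le\omega\kappa\rho_0/\eta$. So the pair $(q_0,e)$ lies in an explicit set of size at most $(\omega\sigma^2)^d$.

The point $v$ lies in every face visited. Moreover, $\|s(v)-s^*\|_\infty$ is at most the final value of $\rho^-$. Since the intervals are nested, it is at most $\rho_2$ for every round in Case 2, and at most $\rho$ for every round in Case 3 or 4.

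In the next two lemmas, all objects other than $v$ refer to the start of the round.

**Lemma 11.** *In Case 2, the chosen cell meets $\widehat U=U((F-v)-J,\kappa^2\tau)$. Moreover, $\#\widehat U$ is at most $\theta^{3k/r}$ times the number of good cells.*

*Proof.* Let $z'\in F$ and decompose $z'-v$ conformally. Heavy rows are tight at $v$, so they satisfy $a_ig_l\le0$. It follows that $u\cdot g_l\le(2\eta/\theta)\|Ag_l\|_1\le2\eta^2/\theta$. By (5), $u^*\cdot g_l\le3\eta^2/\theta$.

Trimming each coefficient by $2\rho_2$ gives a point of $G_{\rho_2}\subseteq G_{\rho_1}$. Since $\rho_2\le\kappa\theta\tau$, every $j\in J$ satisfies
$$u^*\cdot(z'-v-j)\le\tau+6n\eta^2\rho_2/\theta\le\kappa^2\tau.$$
Thus $u^*\in\widehat U$.

Next, $G_{\rho_2}\subseteq F-v$ implies $\widehat U\subseteq\kappa^2U_{\rho_2}$. Hence $\#\widehat U\le(\kappa^2+2)^k\#U_{\rho_2}$.

Finally, take $u_0\in U_{\rho_1}$ with $|u_0|=1$. Every cell meeting $\frac34u_0+\frac14U_{\rho_1}$ is good, and there are at least $6^{-k}\#U_{\rho_1}$ such cells. Combine these bounds with (4) and $6(\kappa^2+2)\le\kappa^3=\theta^{1/r}$. ∎

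**Lemma 12.** *In Case 3 or 4, put $C=(F-v)\cap J$ and $D=G_\rho\cap J$. Then $D\subseteq C$, and $TD$ is full-dimensional in $TH$. Moreover, $TD$ contains a translate $S$ of $\theta^{-3}TC$ such that*
$$S\cap q\,T\Lambda(V)\subseteq T(D\cap\mathbb Z^n).$$

*Proof.* The inclusion $D\subseteq C$ follows from $(s^*-\rho\mathbf1)_+\le s(v)$. Below, *slack* refers to the inequalities defining $G_\rho$. Since condition 3 of Case 1 fails, duality gives the following fact:
$$\text{each }p\in V\text{ has some }p^-\in V^-\text{ with }Tp^-=Tp\text{ and }\|p^-\|\le\theta\|p\|.\tag{6}$$

*Step 1: some $c\in D$ has slack at least $\tau/\eta^2$ in every wide row.*

Let row $i$ be wide. If $(s_i^*-\rho)_+\ge\tau$, put $p_i=0$. Otherwise $s_i(v)\le3\rho$, while some $z\in F$ has $s_i(z)>\eta\rho$. Since $|a_ig_l|\le n\Delta^2$, a conformal decomposition of $z-v$ has a term $\lambda g$ with $a_ig\le-1$ and $\lambda\ge3\rho$. Put $p_i=(\tau/\eta)g$, which lies in $G_\rho$ by Lemma 8.

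Let $p$ be the average of the $p_i$, or 0 if no row is wide. Then $p\in G_\rho$ has slack at least $\tau/(m\eta)$ in each wide row, and $\|p\|\le\tau/(2\sqrt k)$.

Since Case 2 fails, separation shows that the projection of $G_\rho-J$ onto $N$ contains the ball of radius $\tau/(2\sqrt k)$ about 0. So $-Tp=T(p'-j)$ for some $p'\in G_\rho$ and $j\in J$. The point $c=(p+p')/2$ has the required slack and satisfies $Tc=Tj/2$.

In particular, $c$ is interior to $J$ relative to $H$. Thus $D$ contains a neighborhood of $c$ in $c+(H\cap V^-)$. By (6), $T(H\cap V^-)=TH$. This proves full-dimensionality.

*Step 2: the set $S$.*

Let $h\in C$. Trimming gives $h'\in G_\rho$ with $\|h-h'\|\le\eta\rho$. Put $h''=h'+(h-h')^-$. Then $Th''=Th$, so $h''\in J$. This point satisfies the narrow inequalities of $G_\rho$, and it violates the wide ones by at most $\eta^2\theta\rho\le\eta^2\kappa\theta^2\tau$.

Consequently $(1-\theta^{-3})c+\theta^{-3}h''$ lies in $D$ and has slack at least $\tau/(4\eta^2)$ in every wide row. So each point of
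$$S=(1-\theta^{-3})Tc+\theta^{-3}TC$$
has a preimage in $D$ with this much slack.

*Step 3: rounding.*

Let $h=\sum_l\lambda_lg_l$ be a conformal decomposition of such a preimage, and suppose $Th\in qT\Lambda(V)$. Put $h_1=\sum_lq\lfloor\lambda_l/q\rfloor g_l$. Then $h_1\in G_\rho\cap\mathbb Z^n$ and, since $q\le\theta$, we have $\|h-h_1\|\le\eta\theta$. Furthermore,
$$T(h-h_1)\in qT\Lambda(V)\subseteq T\Lambda(V^-).$$
So the affine space $\{p\in V^-:Tp=T(h-h_1)\}$ contains an integer point. By (6), it also contains a real point of length at most $\eta\theta^2$.

For a lattice of rank at most $n$, the covering radius times the length of a shortest nonzero dual vector is at most $n/2$ (Banaszczyk [3]). Since condition 1 of Case 1 fails, $\Lambda(V^-\cap\ker T)$ has covering radius at most $n\sigma$. The affine space therefore contains an integer point $p$ with $\|p\|\le\eta\theta^2+n\sigma$.

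The integer point $h_1+p$ has image $Th$. It agrees with $h_1$ in the narrow rows. In each wide row it differs from $h$ by at most $\eta^2\sigma\le\tau/(4\eta^2)$. Hence it lies in $D$. ∎

## 7. The Algorithm

*Proof of Theorem 4.* The algorithm imitates the process without knowing $x^*$. All guesses are uniform. It stops after at most $r$ rounds, and it aborts if a step is undefined or exceeds the polynomial time bound established below.

First guess $(q_0,e)$. In each round, guess the case and the part of the interval to keep. Whenever a row $t$ enters $E$, also guess the value $tv$. If the guesses so far are correct, the algorithm knows the sets
$$v+H=\{z\in\operatorname{aff}F:tz=tv\text{ for all }t\in E\},\qquad v+J=\{z\in v+H:Wz+e\in K\}.$$
It therefore also knows $v+C=F\cap(v+J)$ and $(F-v)-J=F-(v+J)$, although it does not know $v$.

- **Case 1.** Update $F$ and $T$ by the deterministic rule.

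- **Case 2.** Guess a cell meeting $\widehat U$, and update $F$ accordingly.

- **Case 3.** Let $\mathrm w(\psi)$ be the width of $TC$ in direction $\psi$. By Lemma 12, this is a norm, and
$$\mathrm w(\varphi)\le\theta^3\min_{0\ne\psi\in\Gamma^*}\mathrm w(\psi),\qquad \mathrm w(\varphi)\le\theta^9.$$
A packing argument shows that at most $(2\theta^3+1)^k$ dual vectors satisfy the first inequality. Guess $\varphi$ among them and compute $t$. Then guess $tv$ among the at most $q_0\theta^9+1$ multiples of $1/q_0$ in the range of $t$ on $v+C$.

- **Case 4.** If $\Gamma=0$, then $T(v+C)=\{Tv\}$; output $Wv+e=Wx^*$. Otherwise, compute a parallelepiped $\Pi\supseteq T(v+C)$ in $Tv+TH$ such that $T(v+C)$ contains a translate of $\Pi/\eta$. Divide every edge of $\Pi$ into $\theta^4$ equal pieces, and guess one of the resulting boxes. Also guess a coset of $q\Gamma$ in the known affine lattice
$$T\big((v+H)\cap q_0^{-1}\mathbb Z^n\big)=Tv+q_0^{-1}\Gamma.$$
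Find a point of this coset in the box by Lenstra's algorithm [14]. Output its first $d$ coordinates plus $e$.

*Correctness of the last step.* The set $Tv+S\subseteq\Pi$ contains a translate of $\Pi/(\eta\theta^3)$, and hence a whole box. Since Case 3 fails, each box has lattice width at least $\theta^6/(\theta^4q)\ge\theta$ with respect to $q\Gamma$. By the flatness theorem, a convex body in dimension at most $k$ that misses a translate of a lattice has lattice width $O(k^2)$ [7]. So this box meets $Tv+q\Gamma$.

If that box and that coset are guessed, Lemma 12 shows that the point found is $T(v+h)$ for some $h\in D\cap\mathbb Z^n$. The output is then $W(x^*+h)\in K\cap\mathcal R$.

*Success probability.* Fix one run of the process. It determines $v$ and a sequence of correct guesses. Apart from the cells, the numbers of options are bounded as follows.

| Guess | Total number of options |
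|---|---|
| $(q_0,e)$ | $(\omega\sigma^2)^d$ |
| cases and parts | $(16r)^r\le\theta$ |
| all guesses in Case 3 | $\theta^{14k^2}$ |
| box and coset | $\theta^{4k}(qq_0)^k\le\theta^{6k}$ |

Let $\pi$ be the probability of this run. It is the product, over the rounds in Case 2, of the reciprocals of the numbers of good cells. By Lemma 11, the corresponding product for the algorithm is at least $\theta^{-3k}\pi$. The algorithm therefore makes all the correct guesses for this run with probability at least
$$(\omega\sigma^2)^{-d}\theta^{-24k^2}\pi=\omega^{-d}\sigma^{-2d-24}\pi.$$
Different runs have different sequences of cells, so these events are disjoint. Summing over all runs and applying (3) gives the claimed probability.

*Running time.* There are constantly many rounds, and all scales are polynomial in $m,n,\Delta,\omega$. Faces, widths, multipliers and the cells meeting $\widehat U$ are found by linear programming. Indices and integer extensions are found by Hermite normal forms. The parallelepiped comes from a simplex of locally near-maximal volume, as in [14]. Short vectors of $\Gamma^*$ are enumerated by basis reduction in fixed dimension [8].

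It remains to find the row $t$ in condition 1 of Case 1, where the dimension is not fixed. On $V^-$, write such a row as $t=\xi T+\phi$ with $\|\phi\|\le1/\sigma$. After subtracting integer multiples of rows of $T$, all entries of $\xi$ lie in $[0,1)$. We always reduce the appended row in this way. As $T$ has at most $k$ rows, their restrictions to the current space then have polynomially bounded norm.

Let $g_1,g_2,\dots$ be a short basis of $\Lambda(V^-)$. Enumerate $\xi'$ on a grid in the unit cube, of mesh $1/(4k\max(1,\max_i\|Tg_i\|_\infty))$. For the grid point nearest to $\xi$,
$$|tg_i-\xi'Tg_i|\le\tfrac14+\eta/\sigma<\tfrac12\qquad\text{for all }i.$$
Rounding thus recovers $t$ on $\Lambda(V^-)$. We test these polynomially many candidates, and extend the first valid one to $\mathbb Z^n$. ∎

*Proof of Theorem 2.* Repeat the algorithm of Theorem 4, and send each output that lies in $K$ to the fiber oracle. With $\omega^{d+\varepsilon}(L\Delta)^{O(1)}\log(1/\gamma)$ calls, we find a solution with image in $K$, if one exists, with error probability at most $\gamma$.

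In case (a), some optimal solution has polynomial encoding length, and the values of $f$ on $\mathbb Z^d$ have a known common denominator. Use binary search on the objective value, taking for $K$ a sublevel set intersected with a sufficiently large box.

In case (b), compute the candidate list of [1] described in Section 1. This needs no fiber call. Sort it as $y_1,y_2,\dots$ by increasing value of $f$, and put $K_j=\operatorname{conv}\{y_1,\dots,y_j\}$. Use binary search to find the least $j$ for which $K_j$ meets $\mathcal R$. Since the list contains an optimal image, $f(y_j)$ is at most the optimal value. By quasi-convexity, every point of $K_j\cap\mathcal R$ is optimal.

Both searches make $(L\Delta)^{O(1)}$ tests, because $\log\omega\le L$. Choose $\gamma$ so that the total error probability is at most $1/3$. ∎

## 8. Future Work

- Can Theorem 2 be made deterministic? Do the deterministic lower bounds follow from P ≠ NP alone?
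- Our exponents of $n$ and $\Delta$ are very large. Do $\Delta^{O(1)}(n\omega)^{O(d)}$ fiber calls suffice for convex objectives?
- What is the exact exponent of $\omega$ for concave objectives?

## References

1. D. Adjiashvili, T. Oertel, R. Weismantel. A polyhedral Frobenius theorem with applications to integer optimization. *SIAM J. Discrete Math.* 29, 2015. See also the talk of June 2, 2014.
2. M. Aprile, S. Fiorini, G. Joret, S. Kober, M. Seweryn, S. Weltge, Y. Yuditsky. Integer programs with nearly totally unimodular matrices: the cographic case. *SODA*, 2025.
3. W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.
4. W. Cook, A. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.* 34, 1986.
5. D. Dadush, A. Léonard, L. Rohwedder, J. Verschae. Optimizing low dimensional functions over the integers. arXiv:2303.02474, 2023.
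6. A. Dhar, T. Randolph, K. Węgrzycki. Integer programming with polyhedral constraints on the image. arXiv:2611.17311, 2026.
7. R. Kannan, L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. of Math.* 128, 1988.
8. L. Lovász, H. Scarf. The generalized basis reduction algorithm. *Math. Oper. Res.* 17, 1992.
9. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
10. V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory* 45, 1999.
11. C. Hunkenschröder, S. Pokutta, R. Weismantel. Minimizing a low-dimensional convex function over a high-dimensional cube. *SIAM J. Optim.* 33, 2023.
12. D. Johnson, K. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Math. Oper. Res.* 8, 1983.
13. J. Lee, S. Onn, R. Weismantel. Nonlinear optimization over a weighted independence system. arXiv:0805.0954, 2008.
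14. H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.
15. M. Milanič, J. Monnot. The exact weighted independent set problem in perfect graphs and related classes. *Electron. Notes Discrete Math.* 35, 2009.
16. D. Sivakumar. On membership comparable sets. *J. Comput. System Sci.* 59, 1999.
17. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* 34, 1986.
18. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.
19. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
20. N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.* 5, 1973.
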